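\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{model}{Model}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A Complete Invariant for Multi-reference Alignment\\ with Unknown Dilations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies multi-reference alignment when each observation is translated, dilated, and corrupted by white noise, and the distribution of the dilations is unknown. Hirn and Little asked whether a representation can be invariant to translations and dilations, be denoised by averaging, and still determine the signal. We show that the ratio of a cubic and a quadratic feature does this for every nonzero compactly supported $\Lb^2$ signal. Consequently, in any dimension, the mean power spectrum and mean bispectrum identify such a signal together with any dilation law of bounded support, up to a translation and a common scale. For 1-dimensional signals with $\beta\geq2$ Sobolev derivatives on their supporting interval and a jump at both ends, a globally convergent iteration inverts the representation. From $M$ observations at noise level $\sigma\geq1$ it attains mean squared error of order $(\sigma^6/M)^{2\beta/(2\beta+5)}$, for arbitrary dilation factors in $[\frac12,\frac32]$. This rate is minimax optimal once $M$ exceeds a fixed power of $\sigma$, even if the deformations have a known smooth density. Zeros of known finite order at the ends lead to analogous sharp rates in Sobolev norms. In contrast, near a smooth signal with a zero of infinite order at one end, no polynomial rate is possible.
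\end{abstract}

\section{Introduction}

Multi-reference alignment (MRA) is the problem of estimating a signal from many copies, each of which has been shifted by an unknown amount and buried in noise.

\begin{model}[Classic MRA]
\label{model:classic}
For a compactly supported, real $f\in\Lb^2(\R)$, one observes
\[
y_j(x)=f(x-t_j)+\varepsilon_j(x)\,,\qquad 1\leq j\leq M\,,
\]
where the $t_j$ are unknown and the $\varepsilon_j$ are independent white noises of variance $\sigma^2$.
\end{model}

The model isolates one of the difficulties of cryo-electron microscopy. At high noise the shifts cannot be estimated, but one can average features which do not depend on them and then invert the average. The standard features are the power spectrum and the bispectrum,
\[
(Pf)(\omega)=|\widehat f(\omega)|^2\,,\qquad
(Bf)(\omega_1,\omega_2)=\widehat f(\omega_1)\widehat f(\omega_2)\widehat f(\omega_1+\omega_2)^*\,,
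\]
where $\widehat f(\omega)=\int f(x)e^{-ix\omega}\,dx$. This method of invariants is well understood for finite-dimensional signals \cite{bendory,perry,brw,dou}. For functions, polynomial rates are known under polynomial bounds on $|\widehat f|$ from above and below \cite{alghattas,mtd}.

Here the copies also differ in size, and we assume nothing about how the sizes are distributed.

\begin{model}[Noisy dilation MRA with unknown deformations]
\label{model:noisy}
One observes, on $J=[-2,2]$,
\[
y_j(x)=f\big(a_j^{-1}(x-t_j)\big)+\varepsilon_j(x)\,,\qquad 1\leq j\leq M\,,
\]
where:
\begin{itemize}
\item[(i)] $f\in\Lb^2(\R)$ is real and \emph{normalized}, meaning that the smallest closed interval containing its support is $[0,1]$.
\item[(ii)] The $(t_j,a_j)$ are arbitrary unknown points of $\mathcal A=\{(t,a):\frac12\leq a\leq\frac32,\ [t,t+a]\subseteq J\}$. They may be random, provided they are independent of the noise.
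\item[(iii)] The $\varepsilon_j$ are independent Gaussian white noises on $J$ of variance $\sigma^2\geq1$.
\end{itemize}
\end{model}

Condition (i) only selects a representative, since the position and size of $f$ can be absorbed into the $(t_j,a_j)$.

Dilation MRA was studied by Hirn and Little in \cite{wavelet}, where moments of the dilation law are used to reduce the bias of wavelet features. In \cite{hl} they removed the bias from the power spectrum when the law is uniform, with mean squared error of order $(\sigma^4/M)^{2/3}$ on bounded frequency intervals. Yin, Little and Hirn \cite{yin} did the same for the bispectrum, and assessed its inversion numerically. The error bounds in these works require information about the law, and they concern features of the signal and not the signal itself.

The introduction of \cite{hl} names three properties that an ideal representation would have: (1) invariance to translations and dilations, (2) removal of the noise by averaging, and (3) stable invertibility. Its conclusion asks whether (1) and (2) are compatible even with uniqueness, and both \cite{hl} and \cite{yin} raise the problem of learning the dilation law. We address these questions with the features
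\begin{align}
Q_sf&=\iint_{x<z}f(x)f(z)\,(z-x)^s\,dx\,dz\,,\label{eq:Q}\\
(T_sf)(u)&=\iint_{x<z}f(x)f(z)\,(z-x)^s\,f\big((1-u)x+uz\big)\,dx\,dz\,,\label{eq:T}
\end{align}
and their ratio $R_sf=T_sf/Q_sf$. Thus $R_sf$ is a signed average of the windows $f|_{[x,z]}$, each stretched to unit length. The results are as follows.

\begin{itemize}
\item The family $(R_sf)_s$ is invariant, its numerator and denominator are denoised by averaging, and it determines \emph{every} nonzero compactly supported $\Lb^2$ signal up to translation and dilation (Theorem \ref{thm:complete}). No positivity, smoothness or genericity is needed. In any dimension, the mean power spectrum and mean bispectrum identify both the signal and an arbitrary dilation law of bounded support, up to a translation and a common scale (Corollary \ref{cor:blind}).
\item Suppose $f$ has enough Sobolev smoothness on $[0,1]$, and at each endpoint has a jump or a zero of known finite order. Then a single $s$ suffices, and an explicit differential operator turns $f\mapsto R_sf$ into a small Lipschitz perturbation of the identity (Theorem \ref{thm:stable}).
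\item For such signals we obtain polynomial rates which are uniform over the deformations (Theorem \ref{thm:upper}). The loss is $\Lb^2$ for two jumps, and a Sobolev norm otherwise. The rates are sharp in $M$ and $\sigma$ when $M$ exceeds a fixed power of $\sigma$ (Theorem \ref{thm:lower}). In this range, an estimator that knows a smooth deformation density gains at most a constant factor.
\item If a signal is smooth on $[0,1]$ and vanishes to infinite order at one endpoint, and the deformations have a smooth density, then no estimator has a polynomial rate near that signal (Theorem \ref{thm:flat}). So property (3) does require a condition on the signal.
\end{itemize}

Features of this type have appeared in pattern recognition. Formula \eqref{eq:T} is a weighted, 1-dimensional form of the multiscale autoconvolution of Rahtu, Salo and Heikkil\"a \cite{msa}, which is combined with moment weights in \cite{gami}. Scale invariants built from the bispectrum appear in \cite{chandran}. For probability densities, the uniqueness question is related to the classical problem of recovering a location-scale type from the law of a maximal invariant \cite{zinger}. For translations alone, uniqueness from the bispectrum is classical \cite{yellott}. What we believe to be new is the completeness theorem, the inversion, and the rates. The idea of undoing an average over dilations by a differential operator comes from \cite{hl}. There the operator uses the two edges of the uniform density; here it uses the two edges of the signal.

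Section \ref{sec:infinite} treats infinitely many samples and Section \ref{sec:finite} finitely many. Section \ref{sec:opt} gives the inversion algorithm, Section \ref{sec:lower} the lower bounds, and Section \ref{sec:conc} the limitations and open questions. Three lemmas are proved in the appendices.

\subsection{Notation}

All signals are real. We write $f_{t,a}(x)=f((x-t)/a)$ for $a>0$, and $f_j=f_{t_j,a_j}$. The Sobolev space of integer order $k$ on $(0,1)$ is $\Hb^k$, with $\Hb^0=\Lb^2(0,1)$. Derivatives at $0$ and $1$ are taken from inside the interval, and $x_+=\max(x,0)$. Positive constants $C,c$, and those implied by $\lesssim$, may depend on the signal class and on quantities declared to be fixed. They never depend on $M$, $\sigma$, a bandwidth, or the $(t_j,a_j)$.

\section{Infinite sample estimate}
\label{sec:infinite}

Let $f\in\Lb^2(\R)$ have compact support. Since one of $|u|,|1-u|$ is at least $\frac12$, the Cauchy--Schwarz inequality shows that \eqref{eq:T} converges absolutely for all $u\in\R$ and $\re s>0$. Both features are holomorphic in $s$. An affine change of variables gives
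\begin{equation}
\label{eq:covariance}
Q_sf_{t,a}=a^{s+2}Q_sf\,,\qquad T_sf_{t,a}=a^{s+2}T_sf\,.
\end{equation}
Hence $R_sf$ is invariant. It also survives averaging: if $a$ is bounded, $s>0$ and $Q_sf\neq0$, then
\[
\frac{\Ex[T_sf_{t,a}]}{\Ex[Q_sf_{t,a}]}=R_sf
\]
for every joint law of $(t,a)$. Only $u\in[0,1]$ has to be recorded, because relabeling the three points in \eqref{eq:T} gives
\begin{equation}
\label{eq:symmetry}
(T_sf)(u)=u^{-s-1}(T_sf)\big(\tfrac1u\big)\quad(u>1)\,,\qquad
(T_sf)(u)=(1-u)^{-s-1}(T_sf)\big(\tfrac u{u-1}\big)\quad(u<0)\,.
\end{equation}

If $f$ is normalized and nonnegative, the weight $f(x)f(z)(z-x)^s$ concentrates at $(x,z)=(0,1)$ as $s\to\infty$, so $R_sf$ approaches $f$. A general signal may change sign infinitely often near its endpoints. The weight can then cancel almost completely, and $Q_sf$ can vanish. The next lemma shows that concentration persists, in the sense of moments, for most \emph{complex} $s$. Let $\Delta_r=\{\theta\in\mathbb C:|\theta-1|<r\}$ and
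\[
I_k(s)=\iint_{x<z}x^kf(x)f(z)(z-x)^s\,dx\,dz\,,\qquad\text{so that }I_0(s)=Q_sf\,.
\]

\begin{lem}
\label{lem:concentration}
Let $f$ be normalized. There are a set $\mathcal E$ of positive integers with $\sum_{\nu\in\mathcal E}\nu^{-1}<\infty$ and measurable sets $\Theta_\nu\subseteq\Delta_{1/8}$ such that, as $\nu\to\infty$ outside $\mathcal E$:
\begin{itemize}
\item[(i)] $\area(\Delta_{1/8}\setminus\Theta_\nu)\to0$, and eventually $I_0(2^\nu\theta)\neq0$ for all $\theta\in\Theta_\nu$.
\item[(ii)] For all fixed integers $k\geq0$ and $l$, the ratio $I_k(2^\nu\theta-l)/I_0(2^\nu\theta)$ tends to $\mathbf 1_{\{k=0\}}$, uniformly in $\theta\in\Theta_\nu$.
\end{itemize}
\end{lem}
\begin{proof}
See Appendix \ref{app:concentration}.
\end{proof}

In particular $Q_sf$ has only isolated zeros, and $R_sf$ is meromorphic in $s$.

\begin{thm}
\label{thm:complete}
Let $f$ be normalized, and let $\mathcal E,\Theta_\nu$ be as in Lemma \ref{lem:concentration}. For every integer $k\geq0$,
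\begin{equation}
\label{eq:inversion}
\int_\R u^k(R_{2^\nu\theta}f)(u)\,du\ \longrightarrow\ \int_0^1u^kf(u)\,du
\end{equation}
as $\nu\to\infty$ outside $\mathcal E$, uniformly in $\theta\in\Theta_\nu$.

Consequently, let $f,g\in\Lb^2(\R)$ be nonzero and compactly supported. If $R_sf=R_sg$ a.e.\ on $[0,1]$ for all real $s\geq1$ at which both are defined, then $g=f_{t,a}$ for some $t\in\R$ and $a>0$.
\end{thm}
\begin{proof}
For $x<z$, the substitution $w=(1-u)x+uz$ gives
\[
\int_\R u^kf\big((1-u)x+uz\big)\,du=(z-x)^{-k-1}\int_0^1(w-x)^kf(w)\,dw\,.
\]
For $\re s>k+1$, Fubini's theorem therefore yields
\[
\int_\R u^k(R_sf)(u)\,du=\sum_{l=0}^k(-1)^l\binom kl\,\frac{I_l(s-k-1)}{I_0(s)}\int_0^1w^{k-l}f(w)\,dw\,,
\]
and Lemma \ref{lem:concentration} gives \eqref{eq:inversion}.

For the second claim we may normalize $f$ and $g$, by \eqref{eq:covariance}. The identity theorem and \eqref{eq:symmetry} extend the equality $R_sf=R_sg$ to complex $s$ and to a.e.\ $u\in\R$. As the harmonic series diverges, infinitely many $\nu$ lie outside the exceptional sets of both signals. For large such $\nu$ their sets $\Theta_\nu$ intersect. By \eqref{eq:inversion}, $f$ and $g$ have the same moments, so $f=g$.
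\end{proof}

The same argument identifies the dilation law, and it does so in any dimension.

\begin{cor}
\label{cor:blind}
Let $f,g\in\Lb^2(\R^d)$ be nonzero and compactly supported, and let $\mu,\mu'$ be probability measures on $(0,\infty)$ with bounded support. Suppose that
\[
\int Pf_{0,a}\,d\mu(a)=\int Pg_{0,a}\,d\mu'(a)\,,\qquad
\int Bf_{0,a}\,d\mu(a)=\int Bg_{0,a}\,d\mu'(a)\,.
\]
Then $g=f_{t,c}$ for some $t\in\R^d$ and $c>0$, and $\mu'$ is the image of $\mu$ under $a\mapsto a/c$.
\end{cor}
\begin{proof}
Choose a line through the origin on which $\widehat f\not\equiv0$. By the first hypothesis, $\widehat g\not\equiv0$ there too. Let $f^\flat,g^\flat$ be the integrals of $f,g$ over the hyperplanes orthogonal to this line. They are nonzero, since their Fourier transforms are the restrictions of $\widehat f,\widehat g$. After translating and dilating $f$ and $g$, and compensating in $\mu$ and $\mu'$, we may assume that $f^\flat$ and $g^\flat$ are normalized.

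The features \eqref{eq:Q} and \eqref{eq:T} are linear in the second and third order autocorrelations, whose Fourier transforms are the power spectrum and the bispectrum. Also $(f_{0,a})^\flat=a^{d-1}(f^\flat)_{0,a}$. Writing $\mathcal M_\mu(s)=\int a^{s+3d-1}\,d\mu(a)$, we get from \eqref{eq:covariance} that
\[
\mathcal M_\mu(s)\,T_sf^\flat=\mathcal M_{\mu'}(s)\,T_sg^\flat\,,\qquad
\mathcal M_\mu(s)\,Q_{s+d-1}f^\flat=\mathcal M_{\mu'}(s)\,Q_{s+d-1}g^\flat\,.
\]
So $T_s/Q_{s+d-1}$ is the same meromorphic function for $f^\flat$ and $g^\flat$. By Lemma \ref{lem:concentration}, replacing $Q_s$ by $Q_{s+d-1}$ does not change the limit \eqref{eq:inversion}. Hence $f^\flat=g^\flat$. It follows that $\mathcal M_\mu=\mathcal M_{\mu'}$, and so $\mu=\mu'$ by uniqueness of the Mellin transform.

Averaging over $\mu$ multiplies each homogeneous Taylor term of $Pf$ or $Bf$ by a positive moment of $\mu$. By analyticity, $Pf=Pg$ and $Bf=Bg$. The rest is classical. The set $\{\widehat f\neq0\}$ is open and dense, so it contains some triple $\omega_1,\omega_2,\omega_1+\omega_2$. Near these points $\chi=\widehat g/\widehat f$ is smooth and unimodular, and $\chi(\omega_1)\chi(\omega_2)=\chi(\omega_1+\omega_2)$. Differentiating in each variable gives $(\nabla\chi/\chi)(\omega_1)=(\nabla\chi/\chi)(\omega_2)$, so both sides are locally constant. Thus $\widehat g=c_0e^{-it\cdot\omega}\widehat f$ on an open set, with $t\in\R^d$ and $|c_0|=1$, and hence everywhere. Finally $Bg=c_0Bf$ forces $c_0=1$.
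\end{proof}

If both laws have mean one, as in \cite{hl}, then $c=1$ and the scale is identified as well.

\begin{rmk}
The cubic feature cannot be left out, since $\int f$ and $Pf$ do not distinguish $f$ from its reflection. A nonlinear step after the averaging, such as our division, is also necessary. Indeed, let $\Phi(y)$ be any statistic with finite variance under pure noise. The Cauchy--Schwarz inequality, applied to the likelihood ratio, gives
\[
|\Ex\Phi(f_{0,a}+\varepsilon)-\Ex\Phi(\varepsilon)|^2\leq\Var\Phi(\varepsilon)\,\big(e^{a\norm f_2^2/\sigma^2}-1\big)\,.
\]
The right side vanishes as $a\to0$. So if $\Ex\Phi(f_{0,a}+\varepsilon)$ is independent of $a\in(0,1]$, it is independent of $f$.
\end{rmk}

\section{Finite sample estimates}
\label{sec:finite}

The limit \eqref{eq:inversion} gives no control of errors. We now show that a single exponent is enough when the behavior of $f$ at its endpoints is of finite order.

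Fix integers $p,q\geq1$ and put $m=p+q$. Fix an integer $\beta\geq m$ and constants $\Lambda,b>0$. Let $\F$ be the set of signals which vanish outside $[0,1]$ and satisfy
\begin{gather*}
\norm f_{\Hb^\beta}\leq\Lambda\,,\qquad |f^{(p-1)}(0)|\geq b\,,\qquad |f^{(q-1)}(1)|\geq b\,,\\
f^{(l)}(0)=0\quad(0\leq l<p-1)\,,\qquad f^{(l)}(1)=0\quad(0\leq l<q-1)\,.
\end{gather*}
The case $p=q=1$ is that of a jump at each end. Nothing is assumed about the zeros of $\widehat f$. Errors are measured in $\Hb^k$ for integers $k\geq r$, where
\[
r=0\quad\text{if }p=q=1\,,\qquad r=\max(p,q)\quad\text{otherwise}\,.
\]

\subsection{Results for Dilation MRA}

Without additive noise, \eqref{eq:covariance} gives $\sum_jT_sf_j/\sum_jQ_sf_j=R_sf$ exactly, for every $M$ and every $s>0$ with $Q_sf\neq0$. Only the inversion remains. For an integer $s\geq1$ put $n=s+m$, and define on $(0,1)$
\begin{equation}
\label{eq:D}
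D_s=\prod_{l=s+p+1}^{n}\Big(1+\frac ul\,\partial_u\Big)\ \prod_{l=s+1}^{s+p}\Big(1-\frac{1-u}l\,\partial_u\Big)\,,\qquad Uf=D_sR_sf\,.
\end{equation}
The product on the right acts first. The operator $D_s$ has order $m$ and does not involve the dilation law.

Let $(W_{x,z}h)(u)=h((1-u)x+uz)$, and define measures on $[0,1]$ by
\[
\alpha_f=f^{(p-1)}(0)\,\delta_0+f^{(p)}(x)\,dx\,,\qquad
\gamma_f=f^{(q-1)}(1)\,\delta_1-f^{(q)}(z)\,dz\,.
\]
We use the multilinear forms
\[
\kappa(f,g)=\iint(z-x)_+^n\,\alpha_f(dx)\gamma_g(dz)\,,\qquad
N(f,g,h)=\iint(z-x)_+^n\,(W_{x,z}h-h)\,\alpha_f(dx)\gamma_g(dz)\,.
\]

\begin{lem}
\label{lem:identity}
For $f\in\F$ we have $Q_sf=(-1)^{q-1}\frac{s!}{n!}\,\kappa(f,f)$. If this is nonzero, then
\[
Uf=f+\frac{N(f,f,f)}{\kappa(f,f)}\,.
\]
\end{lem}
\begin{proof}
Let $h\in\Cb^\infty[0,1]$ and write $W=W_{x,z}h$. The chain rule gives
\begin{align*}
\partial_z\big[(z-x)^lW\big]&=\big(l+u\partial_u\big)\big[(z-x)^{l-1}W\big]\,,\\
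-\partial_x\big[(z-x)^lW\big]&=\big(l-(1-u)\partial_u\big)\big[(z-x)^{l-1}W\big]\,.
\end{align*}
The operators in $u$ commute with $\partial_x$ and $\partial_z$. Hence $G=(z-x)_+^nW$ satisfies
\[
(-\partial_x)^p\partial_z^qG=\tfrac{n!}{s!}\,(z-x)_+^s\,D_sW\,.
\]
Multiply by $f(x)f(z)$ and integrate by parts over $[0,1]^2$. The function $G$ is $\Cb^m$, and it vanishes with its derivatives up to order $m$ on the sides $x=1$ and $z=0$. On the other two sides, the endpoint conditions leave only the terms containing $f^{(p-1)}(0)$ and $f^{(q-1)}(1)$. Therefore
\[
\frac{n!}{s!}\,D_s\iint f(x)f(z)(z-x)_+^s\,W_{x,z}h\,dx\,dz=(-1)^{q-1}\big[\kappa(f,f)\,h+N(f,f,h)\big]\,.
\]
Both sides, viewed as distributions on $(0,1)$, depend continuously on $h\in\Lb^2(0,1)$. Taking $h=1$ and then $h=f$ gives the two claims.
\end{proof}

\begin{thm}
\label{thm:stable}
There is an $s_0=s_0(p,q,\beta,\Lambda,b)$ such that the following holds for every integer $s\geq s_0$. For all $f,g\in\F$ and $r\leq k\leq\beta$, we have $|Q_sf|\geq\frac{s!}{2\,n!}b^2$, $\norm{Uf}_{\Hb^\beta}\leq2\Lambda$, and
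\begin{equation}
\label{eq:contraction}
\norm{(Uf-f)-(Ug-g)}_{\Hb^k}\leq\tfrac14\norm{f-g}_{\Hb^k}\,.
\end{equation}
In particular, $\frac34\norm{f-g}_{\Hb^k}\leq\norm{D_s(R_sf-R_sg)}_{\Hb^k}\leq\frac54\norm{f-g}_{\Hb^k}$.
\end{thm}
\begin{proof}
Constants in this proof do not depend on $s$. First let $k\geq\max(p,q)$ and $f,g,h\in\Hb^k$. The atoms of $\alpha_f$ and $\gamma_f$, and the $\Lb^2$ norms of their densities, are bounded by $C\norm f_{\Hb^k}$. Since $z-x\leq\min(1-x,z)$ and $\int_0^1v^{2n-1}dv=\frac1{2n}$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:offatom}
\iint_{(x,z)\neq(0,1)}(z-x)_+^{n-\frac12}\,|\alpha_f|(dx)\,|\gamma_g|(dz)\lesssim n^{-\frac12}\norm f_{\Hb^k}\norm g_{\Hb^k}\,.
\end{equation}
On each $\Hb^l$, $l\geq0$, the operator $W_{x,z}$ has norm at most $(z-x)^{-1/2}$. Moreover $W_{0,1}h=h$, so the atom at $(0,1)$ does not contribute to $N$. Thus
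\begin{equation}
\label{eq:multilinear}
|\kappa(f,g)|\lesssim\norm f_{\Hb^k}\norm g_{\Hb^k}\,,\qquad
\norm{N(f,g,h)}_{\Hb^k}\lesssim n^{-\frac12}\norm f_{\Hb^k}\norm g_{\Hb^k}\norm h_{\Hb^k}\,.
\end{equation}
Now let $f,g\in\F$, and abbreviate $\kappa_f=\kappa(f,f)$ and $N_f=N(f,f,f)$. By \eqref{eq:offatom}, $|\kappa_f|\geq b^2-Cn^{-1/2}\geq b^2/2$ for large $n$. With Lemma \ref{lem:identity} and \eqref{eq:multilinear}, this proves the first two claims. Furthermore
\begin{equation}
\label{eq:difference}
(Uf-f)-(Ug-g)=\frac{N_f-N_g}{\kappa_f}-\frac{(\kappa_f-\kappa_g)N_g}{\kappa_f\kappa_g}\,,
\end{equation}
where, with $h=f-g$,
\[
N_f-N_g=N(h,f,f)+N(g,h,f)+N(g,g,h)\,,\qquad\kappa_f-\kappa_g=\kappa(h,f)+\kappa(g,h)\,.
\]
By \eqref{eq:multilinear}, the $\Hb^k$ norm of \eqref{eq:difference} is at most $Cn^{-1/2}\norm h_{\Hb^k}$.

It remains to treat $p=q=1$ and $k=0$. Here $f'$ and $g'$ are bounded, because $\beta\geq2$. From \eqref{eq:offatom} we still have $\norm{N(g,g,h)}_2\lesssim n^{-1/2}\norm h_2$. Undoing the integration by parts in $x$ gives
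\[
N(h,f,f)(u)=-\int\gamma_f(dz)\int_0^zh(x)\,\partial_x\Big[(z-x)^n\big(f((1-u)x+uz)-f(u)\big)\Big]\,dx\,.
\]
Put $v=z-x$. Since $|(1-u)x+uz-u|\leq1-v$, the derivative is at most $C(nv^{n-1}(1-v)+v^n)$ in modulus. This function of $v$ has $\Lb^2(0,1)$ norm $O(n^{-1/2})$. Hence $\norm{N(h,f,f)}_\infty\lesssim n^{-1/2}\norm h_2$, and $N(g,h,f)$ is bounded in the same way using the variable $z$. The same integration by parts gives $|\kappa_f-\kappa_g|\lesssim n^{1/2}\norm h_2$. Finally $\norm{N_g}_\infty\lesssim n^{-1}$, because the densities of $\alpha_g$ and $\gamma_g$ are bounded. So the $\Lb^2$ norm of \eqref{eq:difference} is at most $Cn^{-1/2}\norm h_2$. In all cases \eqref{eq:contraction} holds for large $n$.
\end{proof}

\subsection{Results for Noisy Dilation MRA}

We condition on the $(t_j,a_j)$ and write the data as $dY_j=f_j\,dx+\sigma\,dZ_j$, where the $Z_j$ are independent Brownian motions. For real $s\geq1$ and $\varphi\in\Lb^2(0,1)$, define the iterated It\^o integrals
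\begin{align*}
\widetilde Q&=\frac1M\sum_{j=1}^M\iint_{x<z}(z-x)^s\,dY_j(x)\,dY_j(z)\,,\\
\widetilde T(\varphi)&=\frac1M\sum_{j=1}^M\iiint_{x<w<z}(z-x)^{s-1}\varphi\Big(\frac{w-x}{z-x}\Big)\,dY_j(x)\,dY_j(w)\,dY_j(z)\,.
\end{align*}
The integration variables are distinct, so the noise creates no bias and no correction involving $\sigma$ is needed.

\begin{lem}
\label{lem:noise}
Assume Model \ref{model:noisy} with $\norm f_2\leq\Lambda$, fix $s\geq1$, and let $\bar a=\frac1M\sum_ja_j^{s+2}$. Then
\[
\Ex\widetilde Q=\bar a\,Q_sf\,,\quad\Ex\widetilde T(\varphi)=\bar a\int_0^1\varphi\,T_sf\,,\quad
\Var\widetilde Q\lesssim\frac{\sigma^4}M\,,\quad\Var\widetilde T(\varphi)\lesssim\frac{\sigma^6}M\norm\varphi_2^2\,.
\]
\end{lem}
\begin{proof}
The kernel of $\widetilde T(\varphi)$ has squared $\Lb^2(J^3)$ norm $\norm\varphi_2^2\iint_{J^2}(z-x)_+^{2s-1}\,dx\,dz\lesssim\norm\varphi_2^2$. Expand each $dY_j$. The term without noise is $\int_0^1\varphi\,T_sf_j$, which is evaluated by \eqref{eq:covariance}. A term with $l\geq1$ noise factors is an $l$-fold It\^o integral. It has mean zero, and by the It\^o isometry and the Cauchy--Schwarz inequality its variance is at most $C\sigma^{2l}\norm{f_j}_2^{6-2l}\norm\varphi_2^2$. Independence over $j$ gives the claims for $\widetilde T$. The proof for $\widetilde Q$ is the same.
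\end{proof}

Together with Theorem \ref{thm:complete}, this already shows that order $\sigma^6$ samples suffice at fixed accuracy, with no condition at the endpoints.

\begin{prop}
Let $\mathcal K$ be an $\Lb^2$-compact set of normalized signals, and let $\delta>0$. Under Model \ref{model:noisy} there is an estimator with $\mathbb P(\norm{\widetilde f-f}_2\geq\delta)\leq C_{\mathcal K,\delta}\,\sigma^6/M$ for all $f\in\mathcal K$.
\end{prop}
\begin{proof}
Let $f\neq g$ be in $\mathcal K$. By Theorem \ref{thm:complete} there is a pair $(s,\varphi)$ for which the vectors $V(f)=(Q_sf,\int_0^1\varphi\,T_sf)$ and $V(g)$ are linearly independent. The segment $\{\lambda V(f):(\frac12)^{s+2}\leq\lambda\leq(\frac32)^{s+2}\}$ is then disjoint from the corresponding segment of $g$. The map $V$ is continuous. By compactness there are finitely many pairs $(s,\varphi)$ and a $c>0$ such that, whenever $\norm{f-g}_2\geq\delta$, one of the pairs gives segments at distance at least $c$.

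Let $\widetilde f$ be an element of $\mathcal K$, if there is one, whose segment is within $c/3$ of $(\widetilde Q,\widetilde T(\varphi))$ for each of these pairs. By Lemma \ref{lem:noise} and Chebyshev's inequality, the true signal qualifies except with probability $C\sigma^6/M$. When it qualifies, $\norm{\widetilde f-f}_2<\delta$.
\end{proof}

To obtain rates, fix an integer $s\geq s_0$. Before applying $D_s$ we smooth with a filter that stays inside $(0,1)$. Fix $\phi\in\Cb_c^\infty(0,\frac13)$ with integral one and with vanishing moments of orders $1,\dots,\beta$. Fix a smooth $\vartheta$ equal to $1$ on $[0,\frac13]$ and to $0$ on $[\frac23,1]$. For $0<L\leq1$ let
\[
\phi_L(u,v)=\frac{\vartheta(u)}L\,\phi\Big(\frac{v-u}L\Big)+\frac{1-\vartheta(u)}L\,\phi\Big(\frac{u-v}L\Big)\,,\qquad
(S_Lh)(u)=\int_0^1\phi_L(u,v)h(v)\,dv\,.
\]
Then $\phi_L(u,\cdot)\in\Cb_c^\infty(0,1)$ for every $u\in[0,1]$. Taylor's formula with integral remainder gives
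\begin{equation}
\label{eq:bias}
\norm{S_Lh-h}_{\Hb^k}\lesssim L^{\beta-k}\norm h_{\Hb^\beta}\qquad(0\leq k<\beta)\,.
\end{equation}
Let $D_s^*$ be the formal adjoint of $D_s$. For $r\leq k<\beta$, define
\begin{equation}
\label{eq:estimator}
\widetilde U(u)=\frac{\widetilde T\big(D_s^*\phi_L(u,\cdot)\big)}{\widetilde Q}\,,\qquad
\widetilde f\in\argmin_{g\in\F}\norm{Ug-\widetilde U}_{\Hb^k}\,,
\end{equation}
with $\widetilde U=0$ if $\widetilde Q=0$. The minimum is attained, because $\F$ is compact in $\Hb^k$ and $U$ is continuous.

\begin{thm}
\label{thm:upper}
Assume Model \ref{model:noisy}, $f\in\F$, and $r\leq k<\beta$. For every choice of the $(t_j,a_j)$, the estimator \eqref{eq:estimator} satisfies
\[
\Ex\norm{\widetilde f-f}_{\Hb^k}^2\lesssim L^{2(\beta-k)}+\frac{\sigma^6}{M\,L^{2k+2m+1}}\,.
\]
\end{thm}
\begin{proof}
Let $X(u)$ be the numerator of $\widetilde U(u)$. By Lemma \ref{lem:noise}, $\Ex X=(\Ex\widetilde Q)\,S_LUf$ and
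\[
\Ex\norm{X-\Ex X}_{\Hb^k}^2\lesssim\frac{\sigma^6}M\sum_{l=0}^k\int_0^1\norm{\partial_u^lD_s^*\phi_L(u,\cdot)}_2^2\,du\lesssim\frac{\sigma^6}{M\,L^{2k+2m+1}}\,.
\]
By Theorem \ref{thm:stable}, $|\Ex\widetilde Q|\geq2^{-s-2}|Q_sf|\geq c$. So the event $A=\{|\widetilde Q-\Ex\widetilde Q|\leq\frac12|\Ex\widetilde Q|\}$ fails with probability at most $C\sigma^4/M$. We have
\[
\widetilde U-Uf=\frac{X-\Ex X}{\widetilde Q}-\frac{\widetilde Q-\Ex\widetilde Q}{\widetilde Q}\,S_LUf+(S_LUf-Uf)\quad\text{on }A\,.
\]
Using \eqref{eq:bias} and $\norm{Uf}_{\Hb^\beta}\leq2\Lambda$, we see that $\Ex[\mathbf 1_A\norm{\widetilde U-Uf}_{\Hb^k}^2]$ obeys the stated bound. Theorem \ref{thm:stable} and the minimality of $\widetilde f$ give
\[
\norm{\widetilde f-f}_{\Hb^k}\leq\tfrac43\norm{U\widetilde f-Uf}_{\Hb^k}\leq\tfrac83\norm{\widetilde U-Uf}_{\Hb^k}\,.
\]
Outside $A$ the error is at most $2\Lambda$, which contributes $O(\sigma^4/M)$.
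\end{proof}

Balancing the two terms gives the rate.

\begin{cor}
\label{cor:rate}
In Theorem \ref{thm:upper}, let $M\geq\sigma^6$ and $L=(\sigma^6/M)^{1/(2\beta+2m+1)}$. Then
\[
\Ex\norm{\widetilde f-f}_{\Hb^k}^2\lesssim\Big(\frac{\sigma^6}M\Big)^{\frac{2(\beta-k)}{2\beta+2m+1}}\,.
\]
In particular, for $p=q=1$ and $k=0$ we have $\Ex\norm{\widetilde f-f}_2^2\lesssim(\sigma^6/M)^{2\beta/(2\beta+5)}$.
\end{cor}

\section{Optimization}
\label{sec:opt}

The minimization in \eqref{eq:estimator} is not convex, but a simple iteration can replace it. Let $\Pi$ map each element of $\Hb^k$ to a nearest point of $\F$. Fixing the signs of $f^{(p-1)}(0)$ and $f^{(q-1)}(1)$ splits $\F$ into at most four compact convex sets, so $\Pi$ requires at most four convex projections.

\begin{prop}
\label{prop:iteration}
Let $f\in\F$, $s\geq s_0$ and $r\leq k<\beta$. Starting from any $g_0\in\F$, let $g_{l+1}=\Pi(g_l+\widetilde U-Ug_l)$. Then
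\[
\norm{g_l-f}_{\Hb^k}\leq2^{1-l}\Lambda+4\norm{\widetilde U-Uf}_{\Hb^k}\,.
\]
Theorem \ref{thm:upper} and Corollary \ref{cor:rate} hold with $g_l$ in place of $\widetilde f$ once $l\geq\log_2M$.
\end{prop}
\begin{proof}
Let $v=g_l+\widetilde U-Ug_l$. Since $f\in\F$, we have $\norm{\Pi v-f}_{\Hb^k}\leq2\norm{v-f}_{\Hb^k}$. Also
\[
v-f=(\widetilde U-Uf)-\big[(Ug_l-g_l)-(Uf-f)\big]\,.
\]
By \eqref{eq:contraction}, $\norm{g_{l+1}-f}_{\Hb^k}\leq2\norm{\widetilde U-Uf}_{\Hb^k}+\frac12\norm{g_l-f}_{\Hb^k}$, and the bound follows by induction. The proof of Theorem \ref{thm:upper} then applies with an additional term $O(M^{-2})$.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

In this section the $(t_j,a_j)$ are independent draws from a fixed density which is $\Cb^\infty$ on $\R^2$ and supported in $\mathcal A$. The estimator may use this density, so the bounds apply all the more when the deformations are unknown. Let $\mathbb P_f$ be the law of one observation, and let
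\[
\mathcal D_\ell(f,g)=\big\lVert\Ex f_{t,a}^{\otimes\ell}-\Ex g_{t,a}^{\otimes\ell}\big\rVert_{\Lb^2(J^\ell)}\,.
\]
As in Bandeira, Rigollet and Weed \cite{brw}, we control the Kullback--Leibler divergence by these moment tensors.

\begin{lem}
\label{lem:KL}
If $f,g$ are supported in $[0,1]$ and $\norm f_2,\norm g_2\leq\Lambda$, then
\[
\KL(\mathbb P_f\,\|\,\mathbb P_g)\leq C_\Lambda\sum_{\ell\geq1}\frac{3^\ell}{\ell!\,\sigma^{2\ell}}\,\mathcal D_\ell(f,g)^2\,.
\]
\end{lem}
\begin{proof}
See Appendix \ref{app:KL}.
\end{proof}

Suppose that $\F$ contains some $f_\circ\in\Cb^\infty[0,1]$ with $\norm{f_\circ}_{\Hb^\beta}<\Lambda$. This is the case when $\Lambda/b$ is large enough. Fix $f_\circ$ and a nonzero $\psi_0\in\Cb_c^\infty(0,\frac13)$, and put $\psi=\psi_0^{(\beta+1)}$. For an integer $K\geq1$ and $0<c_0\leq1$, let
\[
\delta=c_0K^{-\beta-\frac12}\,,\qquad u_l=\frac13+\frac l{3K}\,,\qquad h_l(u)=\delta\sqrt K\,\psi\big(K(u-u_l)\big)\qquad(0\leq l<K)\,.
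\]
The $h_l$ have disjoint supports in $(\frac13,\frac23)$. For $e\in\{0,1\}^K$ put $f^e=f_\circ+\sum_le_lh_l$.

\begin{lem}
\label{lem:cube}
If $e$ and $e'$ differ in one coordinate, then
\[
\KL(\mathbb P_{f^e}\,\|\,\mathbb P_{f^{e'}})\leq C\delta^2K^{-2m}\big(\sigma^{-6}+K^{-1}\sigma^{-2}\big)\,,
\]
where $C$ does not depend on $K$ or $c_0$.
\end{lem}
\begin{proof}
See Appendix \ref{app:cube}.
\end{proof}

\begin{thm}
\label{thm:lower}
Let the deformations have a fixed smooth density, and let $\F$ contain a signal $f_\circ$ as above. If $0\leq k<\beta$, $\sigma\geq1$ and $M\geq\sigma^{8\beta+8m+10}$, then every estimator $\widetilde f$ satisfies
\[
\sup_{f\in\F}\Ex\norm{\widetilde f-f}_{\Hb^k}^2\geq c\,\Big(\frac{\sigma^6}M\Big)^{\frac{2(\beta-k)}{2\beta+2m+1}}\,.
\]
\end{thm}
\begin{proof}
We have $\norm{f^e-f_\circ}_{\Hb^\beta}\leq Cc_0$, so every $f^e$ lies in $\F$ when $c_0$ is small. Take $K=\lceil(M/\sigma^6)^{1/(2\beta+2m+1)}\rceil$. The condition on $M$ gives $K\geq\sigma^4$. By Lemma \ref{lem:cube}, the divergence between the laws of the whole sample at adjacent $e,e'$ is at most $Cc_0^2M\sigma^{-6}K^{-2\beta-2m-1}\leq Cc_0^2$. This is at most $1$ for small $c_0$. The $h_l$ are orthogonal in $\Hb^k$, and $\norm{h_l}_{\Hb^k}^2\geq c\delta^2K^{2k}$. Assouad's lemma \cite[Ch.~2]{tsybakov} now bounds the risk below by a constant multiple of $K\delta^2K^{2k}=c_0^2K^{-2(\beta-k)}$.
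\end{proof}

Our estimator uses both endpoints, one for each unknown in $(t,a)$. The last result shows that one singular endpoint is not enough.

\begin{thm}
\label{thm:flat}
Let the deformations have a fixed smooth density, and let $\sigma\geq1$. Let $f_\circ\in\Cb^\infty[0,1]$ be normalized and vanish to infinite order at one endpoint. For any integer $\beta\geq1$, let
\[
\mathcal B=\{f_\circ+h:h\in\Cb_c^\infty(\tfrac13,\tfrac23),\ \norm h_{\Hb^\beta}\leq1\}\,.
\]
Then for every $\epsilon>0$,
\[
\lim_{M\to\infty}M^\epsilon\,\inf_{\widetilde f}\,\sup_{f\in\mathcal B}\Ex\norm{\widetilde f-f}_2^2=\infty\,.
\]
\end{thm}
\begin{proof}
By reflection we may assume that the flat endpoint is $1$. Then $f_\circ$ is smooth on $[0,\infty)$, so $a\mapsto(f_\circ)_{t,a}$ is a smooth curve in $\Lb^2$, uniformly in $t$. Fix a nonzero $\chi\in\Cb_c^\infty(\frac13,\frac23)$, and let $h(u)=c_0K^{-\beta}\chi(u)\cos(K\log u)$. For small $c_0$ and large $K$, we have $f_\circ\pm h\in\mathcal B$ and $\norm h_2^2\geq cK^{-2\beta}$.

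Write $\cos(K\log u)=\frac12(u^{iK}+u^{-iK})$ and expand the $\ell$-th tensor powers of $(f_\circ\pm h)_{t,a}$. Terms with an even number of oscillating factors cancel in the difference. For $x>t$,
\[
(\chi u^{\pm iK})_{t,a}(x)=a^{\mp iK}(x-t)^{\pm iK}\chi_{t,a}(x)\,.
\]
So each of the at most $3^\ell$ remaining terms has the form $a^{i\nu K}V(t,a)$, where $\nu$ is odd and $V$ takes values in $\Lb^2(J^\ell)$. For every fixed $A\in\mathbb N$, the derivatives of $V$ in $a$ up to order $A$ have norm at most $C_A^\ell$, uniformly in $K$. Integrate against the density, and integrate by parts $A$ times in $\log a$. After enlarging $C_A$, this gives $\mathcal D_\ell(f_\circ+h,f_\circ-h)\leq C_A^\ell K^{-A}$.

By Lemma \ref{lem:KL}, the divergence for the whole sample is at most $C_A'MK^{-2A}$, which equals $1$ for $K=(C_A'M)^{1/(2A)}$. Le Cam's two-point bound \cite[Ch.~2]{tsybakov} shows that the risk is at least $c_AM^{-\beta/A}$ for large $M$. Now take $A>\beta/\epsilon$.
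\end{proof}

\begin{rmk}
If neither endpoint of $f_\circ\in\Cb^\infty[0,1]$ is flat and $\beta$ is large, then $\mathcal B$ lies in a class $\F$, and Corollary \ref{cor:rate} gives a polynomial rate in $\Lb^2$. So for signals smooth on $[0,1]$, large $\beta$, and a smooth deformation density, a polynomial rate on $\mathcal B$ is possible if and only if neither endpoint is flat.
\end{rmk}

\section{Conclusion}
\label{sec:conc}

Invariance to translations and dilations, denoising by averaging, and uniqueness can be achieved together for all compactly supported signals, with features of degree at most three. On the classes $\F$ the representation is also stably invertible, and in the range covered by Corollary \ref{cor:rate} and Theorem \ref{thm:lower} it attains the minimax rate without learning the dilation law.

The quantitative results have limitations. They are 1-dimensional, and the estimator uses the parameters of $\F$. Our constants grow quickly with $\Lambda/b$, through the choice of $s$, and we have not tested the method numerically. We have not determined the sharp $\Lb^2$ rate when $(p,q)\neq(1,1)$, or the sharp rate for $M$ below the threshold of Theorem \ref{thm:lower}. It is also natural to ask whether two interior singularities can play the role of the endpoints, and how the method extends to images which are rotated as well as dilated.

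\appendices

\section{Proof of Lemma \ref{lem:concentration}}
\label{app:concentration}

\begin{proof}
We may assume $\norm f_1=1$. Define the entire functions
\[
F_1(\lambda)=\int_0^1f(x)e^{-\lambda x}\,dx\,,\qquad F_2(\lambda)=\int_0^1f(z)e^{-\lambda(1-z)}\,dz\,.
\]
They and all their derivatives are bounded by $1$ on $\re\lambda\geq0$. For real $v$ and $\re s>0$, Laplace inversion gives $v_+^s=\frac{\Gamma(s+1)}{2\pi i}\int e^{\lambda v}\lambda^{-s-1}d\lambda$. The integral is over any vertical line in $\re\lambda>0$ and converges absolutely. By Fubini's theorem,
\begin{equation}
\label{eq:contour}
I_k(s)=\frac{\Gamma(s+1)}{2\pi i}\int(-1)^kF_1^{(k)}(\lambda)F_2(\lambda)\,e^\lambda\lambda^{-s-1}\,d\lambda\,.
\end{equation}
We will evaluate this at a saddle point which stays away from the zeros of $F_1F_2$. Below, $F$ denotes either $F_1$ or $F_2$.

\emph{Step 1: size and zeros of $F$.} By the canonical factorization of bounded analytic functions in a half-plane \cite[Ch.~II]{garnett}, for $\re\lambda>0$ we have
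\[
-\log|F(\lambda)|=c_F\re\lambda+\sum_w\log\Big|\frac{\lambda+w^*}{\lambda-w}\Big|+\int_\R\frac{\re\lambda}{|\lambda-it|^2}\,d\varpi(t)\,.
\]
Here $c_F\geq0$, the measure $\varpi\geq0$ satisfies $\int(1+t^2)^{-1}d\varpi<\infty$, and the zeros $w$ of $F$ in the half-plane satisfy the Blaschke condition $\sum_w\re w/(1+|w|^2)<\infty$. If $c_F>0$, then $e^{c_F\lambda}F$ is bounded in the half-plane, and by the Paley--Wiener theorem $f$ vanishes near an endpoint of $[0,1]$. Since $f$ is normalized, $c_F=0$.

The term indexed by $w$ equals $\frac12\log(1+4\re\lambda\,\re w/|\lambda-w|^2)$. Its integral over $\lambda\in\Delta_{1/2}$ is at most $C\re w/(1+|w|^2)$. Rescaling and using dominated convergence, we obtain
\begin{equation}
\label{eq:subexp}
\frac1\rho\int_{\Delta_{1/2}}\big|\log|F(\rho\zeta)|\big|\,d\area(\zeta)\lesssim\sum_w\frac{\re w}{\rho^2+|w|^2}+\int\frac{d\varpi(t)}{\rho^2+t^2}\longrightarrow0\qquad(\rho\to\infty)\,.
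\end{equation}

Let $N_\nu$ be the number of zeros of $F_1F_2$ in $2^\nu\Delta_{1/2}$, with multiplicity. These discs have bounded overlap, so the Blaschke condition gives $\sum_\nu2^{-\nu}N_\nu<\infty$. Choose positive $\delta_\nu\to0$ so slowly that $\sum_\nu2^{-\nu}N_\nu/\delta_\nu<\infty$, and let
\[
\mathcal E=\{\nu:\nu\,2^{-\nu}N_\nu>\delta_\nu\}\,.
\]
Then $\sum_{\nu\in\mathcal E}\nu^{-1}<\infty$. From now on $\rho=2^\nu$, and limits are taken as $\nu\to\infty$ outside $\mathcal E$. Thus $N_\nu\log\rho=o(\rho)$.

\emph{Step 2: a large set of good points.} On $\Delta_{1/2}$ write $F(\rho\zeta)=e^{g(\zeta)}\prod_j(\zeta-w_j)$, where the $w_j$ are the zeros of the left side in that disc. Then
\[
\log|F(\rho\zeta)|\leq\re g(\zeta)\leq N_\nu\log2\qquad(\zeta\in\Delta_{1/2})\,.
\]
The first inequality holds because $|\zeta-w_j|\leq1$. The second is the maximum principle for $F(\rho\zeta)/\prod_j(\zeta-w_j)$ on $\Delta_1$. By \eqref{eq:subexp}, $\re g=o(\rho)$ in $\Lb^1(\Delta_{1/2})$. Interior estimates for harmonic functions give $g',g''=o(\rho)$ uniformly on $\Delta_{1/4}$.

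Let $V(\zeta)=\sum_j|\zeta-w_j|^{-2}$. The discs of radius $1/\rho$ about the $w_j$ have total area $o(1)$. The integral of $V$ over the rest of $\Delta_{1/2}$ is at most $2\pi N_\nu\log\rho=o(\rho)$. By Markov's inequality and \eqref{eq:subexp}, there are $\epsilon=\epsilon_\nu\to0$ and compact sets $\Omega=\Omega_\nu\subset\Delta_{1/8}$ with $\area(\Delta_{1/8}\setminus\Omega)\to0$ such that, for both choices of $F$,
\begin{equation}
\label{eq:good}
V\leq\epsilon\rho\ \text{ and }\ |F(\rho\,\cdot)|\geq e^{-\epsilon\rho}\ \text{ on }\Omega\,,\qquad |g'|,|g''|\leq\epsilon\rho\ \text{ on }\Delta_{1/4}\,.
\end{equation}
Consider the logarithmic derivative
\[
\eta(\zeta)=\frac{F'(\rho\zeta)}{F(\rho\zeta)}=\frac1\rho\Big(g'(\zeta)+\sum_j\frac1{\zeta-w_j}\Big)\,.
\]
On $\Omega$ we have $|\eta|\leq2\epsilon$. For $\zeta,\zeta'\in\Omega$, the Cauchy--Schwarz inequality gives
\[
|\eta(\zeta)-\eta(\zeta')|\leq\rho^{-1}\big(\epsilon\rho+\sqrt{V(\zeta)V(\zeta')}\,\big)\,|\zeta-\zeta'|\leq2\epsilon|\zeta-\zeta'|\,.
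\]
Next apply Taylor's formula to $g$, and the inequality $\log|1+v|\leq\re v+\frac12|v|^2$ to each linear factor. For $\zeta_0\in\Omega$ and $\zeta\in\Delta_{1/4}$ this gives
\begin{equation}
\label{eq:touch}
|F(\rho\zeta)|\leq|F(\rho\zeta_0)|\exp\Big(\rho\re\big[\eta(\zeta_0)(\zeta-\zeta_0)\big]+\epsilon\rho|\zeta-\zeta_0|^2\Big)\,.
\end{equation}

Let $\eta_1,\eta_2$ correspond to $F_1,F_2$, and define $\theta(\zeta)=\zeta\,(1+\eta_1(\zeta)+\eta_2(\zeta))$. On $\Omega$, the map $\theta(\zeta)-\zeta$ has supremum and Lipschitz constant $O(\epsilon)$. Hence $\theta(\Omega)\subseteq\Delta_{1/8+O(\epsilon)}$, and $\theta|_\Omega$ has an inverse with Lipschitz constant $1+O(\epsilon)$. It follows that $\area\theta(\Omega)\geq(1-O(\epsilon))\area\Omega$. So $\Theta_\nu=\theta(\Omega)\cap\Delta_{1/8}$ satisfies $\area(\Delta_{1/8}\setminus\Theta_\nu)\to0$.

\emph{Step 3: the saddle point.} It suffices to prove the remaining claims along an arbitrary sequence of points $\zeta_0\in\Omega_\nu$. Passing to a subsequence, we may assume $\zeta_0\to\zeta_\infty$. Evaluate $\eta_1,\eta_2$ at $\zeta_0$, and put
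\[
\lambda_0=\rho\zeta_0\,,\qquad s=\rho\,\theta(\zeta_0)=\lambda_0(1+\eta_1+\eta_2)\,,\qquad
A_j(v)=\frac{F_j(\lambda_0+\sqrt\rho\,v)}{F_j(\lambda_0)}\,e^{-\eta_j\sqrt\rho\,v}\quad(j=1,2)\,.
\]
We have $A_j(0)=1$, and by \eqref{eq:touch}, $|A_j(v)|\leq e^{\epsilon|v|^2}$ for $|v|\leq\sqrt\rho/8$. By the theorems of Montel and Liouville, $A_j\to1$ locally uniformly. Let $A_{1,k}=(\eta_1+\rho^{-1/2}\partial_v)^kA_1$. For $k\geq1$, Cauchy's estimates give $|A_{1,k}(v)|\leq o(1)\,e^{\epsilon(|v|+1)^2}$ for $|v|\leq\sqrt\rho/10$.

Apply \eqref{eq:contour} at $s-l$ on the line $\lambda=\lambda_0+i\sqrt\rho\,t=\lambda_0(1+\xi)$, where $\xi=it/(\sqrt\rho\,\zeta_0)$. This gives
\begin{equation}
\label{eq:saddle}
I_k(s-l)=Z\cdot\frac{\Gamma(s-l+1)\lambda_0^l}{\Gamma(s+1)}\int_\R H(t)\,dt\,,\qquad
Z=\frac{\Gamma(s+1)\sqrt\rho}{2\pi}\,F_1(\lambda_0)F_2(\lambda_0)\,e^{\lambda_0}\lambda_0^{-s-1}\neq0\,,
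\end{equation}
where
\begin{align*}
H(t)&=(-1)^k\,\frac{F_1^{(k)}(\lambda)F_2(\lambda)}{F_1(\lambda_0)F_2(\lambda_0)}\,e^{i\sqrt\rho\,t}(1+\xi)^{l-1-s}\\
&=(-1)^kA_{1,k}(it)\,A_2(it)\,(1+\xi)^{l-1}\,e^{s(\xi-\log(1+\xi))}\,.
\end{align*}
The second form uses $(1+\eta_1+\eta_2)\,i\sqrt\rho\,t=s\xi$. The middle factor in \eqref{eq:saddle} tends to $1$, because $s/\lambda_0\to1$.

If $|t|\leq\sqrt\rho/10$, then $|\xi|\leq\frac18$, so $\xi-\log(1+\xi)=\frac12\xi^2(1+\xi_1)$ with $|\xi_1|\leq\frac1{10}$. The exponent in the second form is therefore
\[
-\frac{t^2}2\cdot\frac{(1+\eta_1+\eta_2)(1+\xi_1)}{\zeta_0}\,.
\]
Since $|\zeta_0^{-1}-1|\leq\frac17$, its real part is eventually at most $-t^2/4$. For fixed $t$ it tends to $-t^2/(2\zeta_\infty)$. By dominated convergence,
\[
\int_{|t|\leq\sqrt\rho/10}H(t)\,dt\longrightarrow\mathbf 1_{\{k=0\}}\sqrt{2\pi\zeta_\infty}\,.
\]

For the tail put $\tau=t/\sqrt\rho$ and $\mathcal L(\tau)=\log(1+i\tau/\zeta_0)$. Then
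\[
\frac d{d\tau}\re\big[\zeta_0\mathcal L(\tau)\big]=\frac{\tau\re\zeta_0}{|\zeta_0+i\tau|^2}\,.
\]
As $\re\zeta_0\geq\frac78$ and $|\zeta_0+i\tau|^2\leq3(1+\tau^2)$, we get $\re[\zeta_0\mathcal L(\tau)]\geq\frac17\log(1+\tau^2)$. For $|\tau|\geq\frac1{10}$ we also have $|\mathcal L(\tau)|\leq C\log(1+\tau^2)$. Since $s+1-l=\rho\zeta_0+o(\rho)$, the first form of $H$ and \eqref{eq:good} show that eventually
\[
|H(t)|\leq e^{2\epsilon\rho}(1+\tau^2)^{-\rho/8}\qquad(|\tau|\geq\tfrac1{10})\,.
\]
The integral over this range is at most $\pi\sqrt\rho\,e^{2\epsilon\rho}(1.01)^{1-\rho/8}$, which tends to $0$.

Thus $I_k(s-l)/Z\to\mathbf 1_{\{k=0\}}\sqrt{2\pi\zeta_\infty}$. The case $k=l=0$ shows that $I_0(s)\neq0$ eventually, and dividing by it proves (ii).
\end{proof}

\section{Proof of Lemma \ref{lem:KL}}
\label{app:KL}

\begin{proof}
Let $\mathbb P_0$ be the law of pure noise. The density of $\mathbb P_f$ with respect to $\mathbb P_0$ is
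\[
X_f=\Ex_{t,a}\exp\Big(\sigma^{-2}\int f_{t,a}\,dY-\tfrac12\sigma^{-2}\norm{f_{t,a}}_2^2\Big)\,.
\]
By Jensen's inequality, $X_g\geq\exp(\sigma^{-2}\int(\Ex g_{t,a})\,dY-\Lambda^2)$. Hence $\norm{1/X_g}_{\Lb^2(\mathbb P_0)}\leq C_\Lambda$, and
\[
\KL(\mathbb P_f\,\|\,\mathbb P_g)\leq\int\frac{(X_f-X_g)^2}{X_g}\,d\mathbb P_0\leq C_\Lambda\norm{X_f-X_g}_{\Lb^4(\mathbb P_0)}^2\,.
\]
Nelson's hypercontractive inequality \cite[Ch.~5]{janson} states that $\norm X_4^2\leq\sum_\ell3^\ell\norm{X^{[\ell]}}_2^2$, where $X^{[\ell]}$ is the component of $X$ in the $\ell$-th Wiener chaos. For $X=X_f-X_g$, the chaos expansion of the exponential gives $X^{[0]}=0$ and $\norm{X^{[\ell]}}_2^2=\mathcal D_\ell(f,g)^2/(\ell!\,\sigma^{2\ell})$.
\end{proof}

\section{Proof of Lemma \ref{lem:cube}}
\label{app:cube}

\begin{proof}
Describe a deformation by the endpoints $(x,z)=(t,t+a)$. A smooth partition of unity writes the density as a finite mixture of smooth densities whose supports, in these coordinates, have diameter at most $\frac1{100}$. The divergence is jointly convex, so it suffices to treat one such density.

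Let $\pi_1,\pi_2$ be two independent deformations, acting on signals, with endpoints $(x,z)$ and $(x+\xi,z+\zeta)$ and dilation factors $a$ and $a'$. Write $f=f^e$ and $g=f^{e'}$, so that $f-g=\pm h_l$ for some $l$. By telescoping, the difference of the $\ell$-th moment tensors is a sum of $\ell$ tensors, whose squared norms are
\begin{equation}
\label{eq:telescope}
\Ex\big[\langle\pi_1h_l,\pi_2h_l\rangle\,\langle\pi_1f,\pi_2f\rangle^{j}\,\langle\pi_1g,\pi_2g\rangle^{\ell-1-j}\big]\,,\qquad0\leq j<\ell\,.
\end{equation}

\emph{Step 1: reduction to $f_\circ$.} Let $G=\langle\pi_1f_\circ,\pi_2f_\circ\rangle$. We have $\norm{f-f_\circ}_2\lesssim K^{-\beta}$. The support of $\pi_2(f-f_\circ)$ lies inside $(x,z)$, where $\pi_1f_\circ$ is smooth. Integrating by parts $\beta+1$ times gives $\langle\pi_1f_\circ,\pi_2(f-f_\circ)\rangle=O(K^{-2\beta-1})$, and likewise with $\pi_1,\pi_2$ exchanged. Hence $\langle\pi_1f,\pi_2f\rangle=G+O(K^{-2\beta})$, and the same holds for $g$.

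Let $v=(1-u_l)\xi+u_l\zeta$ be the displacement between the two images of $u_l$. The inner product $\langle\pi_1h_l,\pi_2h_l\rangle$ is $O(\delta^2)$, and it vanishes unless $|v|\leq C/K$. So its expected modulus is $O(\delta^2/K)$. Since $\beta\geq m$, the quantity \eqref{eq:telescope} differs from
\begin{equation}
\label{eq:main}
\Ex\big[\langle\pi_1h_l,\pi_2h_l\rangle\,G^{\ell-1}\big]
\end{equation}
by at most $C^\ell\delta^2K^{-2m-1}$.

\emph{Step 2: the singularities of $G$.} Extend $f_\circ|_{[0,1]}$ to a smooth function $\bar f$ on $\R$, and let $H(w)=\bar f(\frac{w-x}a)\,\bar f(\frac{w-x-\xi}{a'})$. Then
\[
G=\int_x^{z+\zeta}H-\mathbf 1_{\{\xi>0\}}\int_x^{x+\xi}H-\mathbf 1_{\{\zeta>0\}}\int_z^{z+\zeta}H\,.
\]
The function $\bar f$ vanishes to order $p-1$ at $0$. Substituting $w=x+\theta\xi$, $0\leq\theta\leq1$, shows that the second integral is $\xi^{2p-1}$ times a smooth function of $(x,z,\xi,\zeta)$. Likewise the third is $\zeta^{2q-1}$ times a smooth function. Therefore
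\begin{equation}
\label{eq:fourterms}
G^{\ell-1}=G_0+\xi_+^{2p-1}G_1+\zeta_+^{2q-1}G_2+\xi_+^{2p-1}\zeta_+^{2q-1}G_3\,,
\end{equation}
where $G_0,\dots,G_3$ are smooth and their derivatives up to order $2m+1$ are bounded by $C^\ell$. Moreover $G_3=0$ for $\ell\leq2$.

\emph{Step 3: oscillation.} By Plancherel's theorem,
\[
\langle\pi_1h_l,\pi_2h_l\rangle=\frac{\delta^2}{2\pi}\int aa'\,\widehat\psi(a\omega)\widehat\psi(a'\omega)^*\,e^{iK\omega((1-u_l)\xi+u_l\zeta)}\,d\omega\,.
\]
Because $\psi=\psi_0^{(\beta+1)}$, the amplitude and its derivatives in $(a,a')$ of any fixed order are $O(\min(|\omega|^{2\beta+2},|\omega|^{-2}))$.

Insert this formula and \eqref{eq:fourterms} into \eqref{eq:main}, and integrate first over $(\xi,\zeta)$. The density is smooth and compactly supported, and $u_l,1-u_l\geq\frac13$. Each of the first three terms of \eqref{eq:fourterms} is smooth in $\xi$ or in $\zeta$, and $2m+1$ integrations by parts in that variable gain a factor $|K\omega|^{-2m-1}$. In the last term we integrate by parts $2p$ times in $\xi$ and $2q$ times in $\zeta$. The resulting derivative is a finite measure, because $\partial_\xi^{2p}\xi_+^{2p-1}$ and $\partial_\zeta^{2q}\zeta_+^{2q-1}$ are point masses. The gain is $|K\omega|^{-2m}$. The integrals over $\omega$ converge, since $2\beta+2\geq2m+1$. We conclude that
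\[
\mathcal D_\ell(f,g)^2\leq C^\ell\delta^2\big(K^{-2m-1}+\mathbf 1_{\{\ell\geq3\}}K^{-2m}\big)\,.
\]
Summing over $\ell$ in Lemma \ref{lem:KL}, with $\sigma\geq1$, completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bendory} T.~Bendory, N.~Boumal, C.~Ma, Z.~Zhao, and A.~Singer, ``Bispectrum inversion with application to multireference alignment,'' \emph{IEEE Trans. Signal Process.}, vol.~66, no.~4, pp.~1037--1050, 2018.

\bibitem{perry} A.~Perry, J.~Weed, A.~S. Bandeira, P.~Rigollet, and A.~Singer, ``The sample complexity of multireference alignment,'' \emph{SIAM J. Math. Data Sci.}, vol.~1, no.~3, pp.~497--517, 2019.

\bibitem{brw} A.~S. Bandeira, P.~Rigollet, and J.~Weed, ``Optimal rates of estimation for multi-reference alignment,'' arXiv:1702.08546, 2017.

\bibitem{dou} Z.~Dou, Z.~Fan, and H.~Zhou, ``Rates of estimation for high-dimensional multi-reference alignment,'' arXiv:2205.01847, 2022.

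\bibitem{alghattas} O.~Al-Ghattas, A.~Little, D.~Sanz-Alonso, and M.~Sweeney, ``Functional multi-reference alignment via deconvolution,'' arXiv:2506.12201, 2025.

\bibitem{mtd} A.~Little, D.~Sanz-Alonso, M.~Sweeney, and R.~Yang, ``Functional multi-target detection via bispectrum inversion,'' arXiv:2605.31579, 2026.

\bibitem{wavelet} M.~Hirn and A.~Little, ``Wavelet invariants for statistically robust multi-reference alignment,'' arXiv:1909.11062, 2019.

\bibitem{hl} M.~Hirn and A.~Little, ``Unbiasing procedures for scale-invariant multi-reference alignment,'' arXiv:2107.01274, 2021.

\bibitem{yin} L.~Yin, A.~Little, and M.~Hirn, ``Bispectrum unbiasing for dilation-invariant multi-reference alignment,'' arXiv:2402.14276, 2024.

\bibitem{msa} E.~Rahtu, M.~Salo, and J.~Heikkil\"a, ``Affine invariant pattern recognition using multiscale autoconvolution,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~27, no.~6, pp.~908--918, 2005.

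\bibitem{gami} E.~Rahtu, M.~Salo, J.~Heikkil\"a, and J.~Flusser, ``Generalized affine moment invariants for object recognition,'' in \emph{Proc. Int. Conf. Pattern Recognition}, 2006.

\bibitem{chandran} V.~Chandran and S.~L. Elgar, ``Position, rotation, and scale invariant recognition of images using higher-order spectra,'' in \emph{Proc. IEEE ICASSP}, vol.~5, 1992, pp.~213--216.

\bibitem{zinger} A.~A. Zinger and A.~M. Kagan, ``A note on the problem of reconstructing the type of a distribution,'' \emph{Theory Probab. Appl.}, vol.~21, no.~2, pp.~389--392, 1977.

\bibitem{yellott} J.~I. Yellott and G.~J. Iverson, ``Uniqueness properties of higher-order autocorrelation functions,'' \emph{J. Opt. Soc. Amer. A}, vol.~9, no.~3, pp.~388--404, 1992.

\bibitem{tsybakov} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{garnett} J.~B. Garnett, \emph{Bounded Analytic Functions}. Academic Press, 1981.

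\bibitem{janson} S.~Janson, \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\end{thebibliography}

\end{document}
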